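\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand\U{\mathcal{U}}
\newcommand\X{\mathcal{X}}
\newcommand\F{\mathcal{F}}
\newcommand\Sc{\mathcal{S}}
\newcommand\supp{\operatorname{supp}}
\newcommand\zc{z_{\mathrm{cov}}}
\newcommand\zp{z_{\mathrm{pack}}}
\newcommand\zl{z_{\mathrm{low}}}
\newcommand\zu{z_{\mathrm{up}}}

\begin{document}

\title{Two-Tier Strategies and Sharp Optimality Gaps for Network Monitoring with Heterogeneous Security Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator randomizes the positions of $r$ sensors to maximize the lowest expected security level in a network. Milo\v{s}evi\'c, Dahan, Amin, and Sandberg bounded the value of this problem using set covers and set packings. We derive bounds that are at least as tight on every instance, and we control the gap between them. Our lower bound splits the components into two tiers. Given the marginal probabilities of the sensor locations, the first tier is monitored as often as these marginals allow, and the second at least as often as under independent placement. We prove that both guarantees can be met for all budgets and marginals if and only if every obstruction has at least two components in the second tier. The obstructions are two explicit overlap patterns: forks, and odd rings that avoid a location. For networks with no fork and no odd ring shorter than $g$, where $g\ge5$ is odd, we also show that a fraction $1-1/(2g)$ of our linear programming upper bound is attainable. So is the whole bound computed with a fraction $(g-2)/(g-1)$ of the budget. Both constants are best possible. Given the marginals and the tiers, the strategies are constructed in polynomial time.
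\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ater} and power networks usually have more components than their operators can watch at once. Moving the sensors at random prevents an attacker from relying on a blind spot. The operator must then decide how often each location is used, and which locations are used together. The second decision matters most when security levels differ, because even a rare lapse at a weak component can determine the security of the whole network.

Milo\v{s}evi\'c, Dahan, Amin, and Sandberg \cite{MDAS} formulated this task as a maximin problem. Their main theorem bounds its value from below by a generalized set cover and from above by a set packing. The bounds coincide when the monitoring sets are disjoint, but the theorem does not limit their distance in general. The lower bound also credits each component with only one of the locations that monitor it. We ask how much of the overlap between monitoring sets can be turned into guaranteed protection.

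\subsubsection*{Our contributions}
Theorem~\ref{thm:main} places two bounds between those of \cite{MDAS} on every instance and estimates their gap. The upper bound is the natural linear relaxation. The substance lies in two results on turning marginal probabilities into strategies.

The first (Theorem~\ref{thm:tiers}) applies to arbitrary networks. It determines exactly which sets of components can always be monitored with the largest probability that the marginals permit, while all other components keep the guarantee of independent placement and the budget is never exceeded. The condition is that each fork, and each odd ring that avoids a location, has at least two components outside the set. It can be tested in polynomial time. Only the components outside the set then contribute to the optimality gap.

The second (Theorem~\ref{thm:rings}) applies to networks with no fork and no odd ring shorter than an odd number $g\ge5$. It gives the exact worst-case cost of the remaining odd rings. This cost is a factor $1-1/(2g)$ in monitoring probability or, alternatively, a factor $(g-1)/(g-2)$ in the number of sensors. Neither factor depends on the sizes of the monitoring sets.

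\subsubsection*{Related work}
The cover and packing approach originates in \cite{DSA}. Krause, Roper, and Golovin \cite{KRG} obtain a fraction $1-1/\mathrm e$ of the optimal value, up to an additive error, by multiplicative weights. Bahamondes and Dahan \cite{BD} extend such methods to imperfect detection. For maximum coverage, the constant $1-1/\mathrm e$ is optimal unless $\mathrm P=\mathrm{NP}$ \cite{Feige}. We match this constant in general and improve on it under the conditions above.

When the first tier is empty, our guarantee is that of pipage and dependent rounding \cite{AS,Srin}. Extensions of these methods preserve degrees in bipartite graphs, with product bounds inside each star \cite{GKPS}, or preserve matroid constraints \cite{CVZ}. Akbarpour and Nikzad \cite{AN} combine two laminar families of hard constraints with soft constraints. These works give sufficient conditions, whereas Theorem~\ref{thm:tiers} is a characterization. We borrow their random two-point steps and their concavity argument. The new ingredient is the direction supplied by Lemma~\ref{lem:dir}.

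Matuschke \cite{Mat} showed that, without a sensor budget, the largest monitoring probabilities can always be attained exactly when the set system is balanced in the sense of Berge \cite{Berge}. With a budget, the relaxation is known to be exact for interval structures; see \cite{ALSV} and its references. Our auxiliary Lemma~\ref{lem:int} adapts the recoloring argument for balanced systems. When each location monitors at most two components, the structure behind Theorem~\ref{thm:rings} is the half-integrality of fractional matchings \cite{Bal}. Circulants take the place of odd cycles in our setting, as they do for stable sets in quasi-line graphs \cite{EOSV}. We also use systematic sampling \cite{Madow} and alternating paths of the kind familiar from claw-free graphs \cite{Minty}.

\subsubsection*{Organization}
Section~\ref{sec:problem} recalls the problem and the bounds of \cite{MDAS}. Section~\ref{sec:main} states our results, the resulting solution approach, and two special cases. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

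\section{Problem Formulation}\label{sec:problem}

Let $\U$ be a finite set of components and $\X$ a finite set of locations. A sensor at $x$ monitors a nonempty set $U_x\subseteq\U$. We write $U_X=\bigcup_{x\in X}U_x$ and $X_u=\{x\mid u\in U_x\}$. Component $u$ has security level $\varphi_u\in[0,1)$, which rises to $1$ while $u$ is monitored. Put $w_u=1-\varphi_u$ and $\varphi_{\min}=\min_u\varphi_u$.

The operator has $r$ sensors, with $1\le r\le|\X|$. A \emph{strategy} $\sigma$ is a distribution over sets $X\subseteq\X$ of size at most $r$. Its \emph{marginals} are the numbers $\mathbb P_{X\sim\sigma}(x\in X)$, and it monitors $u$ with probability $\pi_u(\sigma)=\mathbb P_{X\sim\sigma}(X\cap X_u\neq\emptyset)$. The network monitoring problem is
\begin{equation}
z^*=\max_\sigma\ \min_{u\in\U}\ \{\varphi_u+w_u\pi_u(\sigma)\}.\tag{$\mathcal M$}
\end{equation}

For a vector $\rho$, let $\rho(Y)=\sum_{x\in Y}\rho_x$. Define $\Omega_r=\{\rho\in[0,1]^\X\mid\rho(\X)=r\}$ and $\overline w_x=\max_{u\in U_x}w_u$. Theorem~1 of \cite{MDAS}, with its lower bound in the form given by Lemma~1 there, states that $\zc\le z^*\le\zp$, where
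\begin{align*}
\zc&=\max_{\substack{C\subseteq\X\\ \rho\in\Omega_r}}\min\Big\{\min_{x\in C}\big(1-\overline w_x(1-\rho_x)\big),\min_{u\notin U_C}\varphi_u\Big\},\\
\zp&=\min\Big\{1,\ \min_T\Big(1-\frac{|T|-r}{\sum_{u\in T}w_u^{-1}}\Big)\Big\}.
\end{align*}
Here $T$ ranges over the nonempty \emph{set packings}, that is, the sets $T\subseteq\U$ for which the sets $X_u$, $u\in T$, are pairwise disjoint.

\begin{example}\label{ex:lines}
Take $r=4$ and locations $a_1,\dots,a_4,b_1,\dots,b_4$. Six pipes of level $0$ are monitored from the pairs $\{a_i,a_{i+1}\}$ and $\{b_i,b_{i+1}\}$. Two ties of level $0.6$ are monitored from $\{a_1,b_1\}$ and $\{a_1,b_4\}$. Each location is also the only one to monitor a valve of level $0.8$. The valves form a set packing, so $\zp\le0.9$. On the other hand, $\zc\le0.8$: the choice $C=\X$ yields $0.5$, and any other $C$ omits a valve.
\end{example}

\section{Main Results}\label{sec:main}

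\subsection{Preliminaries}

The \emph{trace} of a set $F$ on a set $W$ is $F\cap W$. The trace of a component $u$ is that of $X_u$. We use two overlap patterns, in each of which the listed locations are distinct.
\begin{itemize}
\item A \emph{fork} consists of a center $x_0$, leaves $x_1,x_2,x_3$, and three components whose traces on these four locations are $\{x_0,x_1\}$, $\{x_0,x_2\}$, and $\{x_0,x_3\}$.
\item A \emph{ring} of length $\ell\ge3$ consists of locations $x_1,\dots,x_\ell$ and $\ell$ components whose traces on them are $\{x_1,x_2\},\dots,\{x_{\ell-1},x_\ell\},\{x_\ell,x_1\}$.
\end{itemize}
An \emph{obstruction} is either a fork, or a ring of odd length together with one further location that monitors none of the ring's components. A set $B\subseteq\U$ is \emph{admissible on} $Y\subseteq\X$ if every obstruction whose locations lie in $Y$ has at least two components in $B$. The set $B$ will be the second tier. Note that $B=\U$ is always admissible.

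For $\rho\in[0,1]^\X$, define
\[
p_u(\rho)=\min\{1,\rho(X_u)\},\quad q_u(\rho)=1-\prod_{x\in X_u}(1-\rho_x).
\]
By the union bound, no strategy with marginals $\rho$ monitors $u$ with probability above $p_u(\rho)$. Independent placement would achieve $q_u(\rho)$, but it may exceed the budget.

\subsection{Structural Analysis}

For a real budget $s\ge0$, consider the linear program
\begin{equation}
\zu(s)=\max_{\substack{\rho\in[0,1]^\X\\ \rho(\X)\le s}}\ \min_{u\in\U}\{\varphi_u+w_up_u(\rho)\},\tag{$\mathcal L$}\label{eq:L}
\end{equation}
and write $\zu=\zu(r)$. For $s=r$, monotonicity gives an optimal solution in $\Omega_r$. For the lower bound, let
\begin{multline*}
L_B(\rho)=\min\Big\{\min_{u\notin B}\{\varphi_u+w_up_u(\rho)\},\\
\min_{u\in B}\{\varphi_u+w_uq_u(\rho)\}\Big\}.
\end{multline*}
Let $\zl$ be the maximum of $L_B(\rho)$ over all $\rho\in\Omega_r$ and all $B$ admissible on $\supp(\rho)$.

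\begin{theorem}\label{thm:main}
Every instance of the network monitoring problem satisfies
\[
\zc\le\zl\le z^*\le\zu\le\zp .
\]
Furthermore:
\begin{enumerate}
\item[(a)] If $\rho\in\Omega_r$ is optimal for \eqref{eq:L} with $s=r$, and $B$ is admissible on $\supp(\rho)$, then
\[
\zl\ge L_B(\rho)\ge\zu-\frac1{\mathrm e}\max\Big\{0,\max_{u\in B}(\zu-\varphi_u)\Big\}.
\]
\item[(b)] Let $g\ge5$ be odd. If the network has no fork and no odd ring of length less than $g$, then
\[
z^*\ge\zu-\frac{\zu-\varphi_{\min}}{2g},\qquad
z^*\ge\zu\Big(\frac{g-2}{g-1}\,r\Big).
\]
For each such $g$, neither $1/(2g)$ nor $(g-2)/(g-1)$ can be replaced by a better constant.
\end{enumerate}
\end{theorem}

In part (a), a component outside $B$ adds nothing to the gap, however low its security level is. The second inequality of part (b) is useful when $z^*$ is close to $1$, where a small additive error could exceed the remaining risk $1-z^*$.

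The inequality $\zl\le z^*$ comes from the following characterization.

\begin{theorem}\label{thm:tiers}
For $B\subseteq\U$ and $Y\subseteq\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $B$ is admissible on $Y$.
\item[(ii)] For every $r$ and every $\rho\in\Omega_r$ with $\supp(\rho)\subseteq Y$, some strategy $\sigma$ with marginals $\rho$ satisfies
\begin{equation}\label{eq:tiers}
\begin{aligned}
\pi_u(\sigma)&=p_u(\rho)&&\text{for all }u\notin B,\\
\pi_u(\sigma)&\ge q_u(\rho)&&\text{for all }u\in B.
\end{aligned}
\end{equation}
\end{enumerate}
If (i) holds and $\rho$ is rational, such a strategy with at most $|\supp(\rho)|+|B|$ sets in its support can be computed in deterministic polynomial time.
\end{theorem}

The number two in the definition of admissibility has a simple source. With marginals $1/2$ on an obstruction, the probabilities of missing its components sum to at least $1/2$, and each component of $B$ can absorb $1/4$. Theorem~\ref{thm:tiers} says that nothing else stands in the way, regardless of how the obstructions overlap.

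Part (b) of Theorem~\ref{thm:main} comes from the next result, which spreads the loss along each ring.

\begin{theorem}\label{thm:rings}
Let $g\ge5$ be odd, and suppose that the network has no fork and no odd ring of length less than $g$.
\begin{enumerate}
\item[(a)] For every $\rho\in\Omega_r$, some strategy $\sigma$ with marginals $\rho$ satisfies $\pi_u(\sigma)\ge(1-\frac1{2g})p_u(\rho)$ for all $u$.
\item[(b)] For every $\rho\in[0,1]^\X$ with $\rho(\X)\le\frac{g-2}{g-1}r$, some strategy $\sigma$ satisfies $\pi_u(\sigma)\ge p_u(\rho)$ for all $u$.
\end{enumerate}
For rational $\rho$, both strategies can be computed in deterministic polynomial time.
\end{theorem}

\subsection{Solution Approach}

We do not claim that $\zl$ itself can be computed efficiently. For rational data, however, the guarantee of Theorem~\ref{thm:main}(a) is reached in three polynomial-time steps. First, solve \eqref{eq:L} to obtain $\rho\in\Omega_r$ and $\zu$. Second, start from $B=\U$, scan the components by increasing security level, and remove each one whose removal leaves $B$ admissible on $\supp(\rho)$. Third, apply Theorem~\ref{thm:tiers}.

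The second step needs a test of admissibility. Forks can be enumerated. For rings, we check for every $u\in\U$ and $x\in\supp(\rho)$ that the components of $((\U\setminus B)\cup\{u\})\setminus U_x$ form no odd ring in $\supp(\rho)$. This says that their incidence matrix is balanced, which can be decided in polynomial time \cite{CCR}.

The resulting strategy has value at least $(1-1/\mathrm e)z^*$ on every instance, and no integer program is solved. One may also run the last two steps on the marginals produced by \cite{MDAS}. This keeps the same locations in use and guarantees at least $\zc$.

\subsection{Special Cases}

\subsubsection{Lines with arbitrary interconnections}
Suppose that $\X$ is partitioned into linearly ordered sets, which we call lines.

\begin{proposition}\label{prop:lines}
Suppose that $X_u$ is an interval of one line for every $u\notin B$. Suppose also that, for every $u\in B$, the trace of $X_u$ on each line is empty, an initial segment, or a final segment. Then $B$ is admissible on $\X$.
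\end{proposition}

Lines may consist of one location, so the components in $B$ may form an arbitrary network.

In Example~\ref{ex:lines}, let $B$ consist of the two ties and let $\rho\equiv1/2$. Then $L_B(\rho)=0.9$, so $\zl=z^*=0.9>\zc$. Both tiers are needed to obtain this from our bound. The empty set is not admissible, because there is a fork centered at $a_1$. With $B=\U$, a level of $0.9$ at the valves forces $\rho\equiv1/2$, which guarantees only $0.75$ for the pipes.

\subsubsection{A single loop}
Place $2j+1$ locations on a circle, with $j\ge2$. Let each arc of $j$ locations be the set $X_u$ of one component of level $0$, and let $r=2$. A smallest set cover has size $3$ and a largest set packing has size $2$, so $\zc=2/3$ and $\zp=1$. Three arcs never form a fork, and the arcs of a ring cover the circle. Hence $B=\emptyset$ is admissible, and $\zl=\zu=2j/(2j+1)$, the value reached by systematic sampling. Both outer inequalities of Theorem~\ref{thm:main} are strict here, and $(1-\zc)/(1-\zl)$ is unbounded in $j$.

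\section{Conclusion}\label{sec:concl}

We tightened the cover and packing bounds for the network monitoring problem and related the remaining gap to forks and odd rings. For arbitrary networks, we characterized the sets of components that can be served without rounding loss while the others keep the guarantee of independent placement. For networks without forks or rings of length three, we found the exact worst-case loss in terms of the shortest odd ring.

We leave open whether the two results can be combined, so that long odd rings are allowed in the first tier at a small cost. We have not tested the approach numerically.

\appendix

Forks, rings, and obstructions are defined for any family of sets, with its members in place of the sets $X_u$.

\subsection{Two-Tier Strategies}

Let $\F$ be a family of subsets of $V$ with no obstruction, and let $D\subseteq V$ have even size. Let $\Gamma(D)$ be the graph on $D$ whose edges are the two-element traces on $D$ of members of $\F$. A vertex of degree three would give a fork. An odd cycle, with any other vertex of $D$, would give the second kind of obstruction. So $\Gamma(D)$ consists of paths and even cycles.

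A path is \emph{odd} if it has an odd number of vertices, and a \emph{tip} is a vertex of degree at most one. We call $D$ \emph{elementary} if $\Gamma(D)$ is connected or consists of two odd paths. In that case, $\Gamma(D)$ has a proper two-coloring with classes of equal size, unique up to exchanging the colors. Two distinct tips of the same color must be the two tips of one odd path.

\begin{lemma}\label{lem:tips}
Let $D$ be elementary. Let $E\subseteq V$ be such that $\F\cup\{E\}$ has no obstruction and $|E\cap D|\ge2$. Then every vertex of $E\cap D$ with no neighbor in $E$ is a tip, and $E\cap D$ contains both colors.
\end{lemma}

\begin{proof}
If $a\in E\cap D$ has two neighbors outside $E$, then they and another vertex of $E\cap D$ are the leaves of a fork centered at $a$. This proves the first claim.

If $E\cap D$ has only one color, it therefore consists of the two tips of one odd path. The set $E$ closes this path into an odd ring, and any vertex of the other path completes an obstruction.
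\end{proof}

\begin{lemma}\label{lem:int}
If $\F$ has no obstruction and $\nu$ is an integer, then all vertices of
\[
Q=\{y\in[0,1]^V\mid y(V)=\nu,\ y(F)=1\ \forall F\in\F\}
\]
are integral.
\end{lemma}

\begin{proof}
We first show by induction that every set $D\subseteq V$ of even size can be split into equal halves so that every member with at least two elements in $D$ meets both halves. The empty set is trivial, and Lemma~\ref{lem:tips} handles elementary sets. Any other $D$ can be partitioned into two nonempty sets of even size with no edge of $\Gamma(D)$ between them. A member with at least two elements in $D$ has at least two in one of these sets. So we may split each set by induction and combine the halves.

Now let $y$ be a vertex of $Q$, and choose a positive integer $N$ such that $Ny$ is integral. There are sets $S_1,\dots,S_N$ of size $\nu$ such that each $x$ lies in $Ny_x$ of them: list $Ny_x$ consecutive copies of each $x$ and deal them out cyclically. Choose such sets to maximize the number of pairs $(i,F)$ with $S_i\cap F\neq\emptyset$.

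Suppose that $S_i\cap F=\emptyset$. Then $|S_j\cap F|\ge2$ for some $j$. Split $S_i\triangle S_j$ as above, and replace $S_i,S_j$ by the unions of $S_i\cap S_j$ with the two halves. No member meets fewer sets than before, and $F$ meets more, a contradiction. So every $S_i$ meets every $F$, and does so exactly once because $y(F)=1$. Thus $y$ is an average of integral points of $Q$.
\end{proof}

For the next lemma, let $V\neq\emptyset$ and let $\rho\in Q\cap(0,1)^V$. Let $\Sc$ be the family of sets whose indicator vectors lie in $Q$. A \emph{cell} is a singleton or a nonempty subset of a member of $\F$. A partition of a set into cells is \emph{coarse} if no union of two of its parts is a cell.

\begin{lemma}\label{lem:dir}
There is a nonzero $d\in\{-1,0,1\}^V$, computable in polynomial time, with $d(V)=0$, with $d(F)=0$ for all $F\in\F$, and with the following property. Suppose that $E\subseteq V$ is disjoint from some $R\in\Sc$, that $\F\cup\{E\}$ has no obstruction, and that $\Pi$ is a coarse partition of $E$. Then at most one $K\in\Pi$ has $d(K)>0$, and at most one has $d(K)<0$.
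\end{lemma}

\begin{proof}
\emph{Choice of $d$.} Call a location \emph{free} if it lies in no member of $\F$. If there are two free locations, let $d$ be $1$ on one, $-1$ on the other, and $0$ elsewhere. All claims then hold, so assume that at most one location is free.

Lemma~\ref{lem:int} gives $|\Sc|\ge2$. Choose distinct $S,T\in\Sc$. If $|\Sc|\ge3$, choose them so that $S\triangle T$ contains no free location, which is possible by the pigeonhole principle. Such sets are found by linear programming over $Q$ and over the two faces that fix the free coordinate.

Every member meets $S\triangle T$ either not at all or in one element of $S$ and one of $T$. Let $D$ be a connected component of $\Gamma(S\triangle T)$ of even size, if there is one. Otherwise, since $|S|=|T|$, we can let $D$ consist of an odd path with tips in $S$ and an odd path with tips in $T$. Then $D$ is elementary, with color classes $D\cap S$ and $D\cap T$, and every nonempty trace of a member on $D$ is an edge.

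Let $d$ be $1$ on $D\cap S$, $-1$ on $D\cap T$, and $0$ elsewhere. Then $d(V)=0$ and $d(F)=0$ for all $F\in\F$. An isolated vertex of $\Gamma(D)$ is free, so
\begin{equation}\label{eq:iso}
\Gamma(D)\text{ has an isolated vertex only if }\Sc=\{S,T\}.
\end{equation}

Suppose that the property fails for $E$, $R$, and $\Pi$. A cell $K$ has $d(K)\ne0$ only if $|K\cap D|=1$. So two parts of $\Pi$ have traces $\{a\}$ and $\{b\}$ on $D$, where $a$ and $b$ have the same color. By Lemma~\ref{lem:tips}, $E\cap D\ne\{a,b\}$. Hence $|\Pi|\ge3$.

\emph{The maximal cells contained in $E$ are disjoint.} Suppose that two of them intersect. They are incomparable traces $F_1\cap E$ and $F_2\cap E$ of members of $\F$. Choose $c\in E\cap F_1\cap F_2$, $a_1\in(E\cap F_1)\setminus F_2$, and $a_2\in(E\cap F_2)\setminus F_1$. Write $R\cap F_i=\{x_i\}$, and note that $|R|=\rho(V)>\rho(F_1)=1$.

If $x_1=x_2$, then $F_1,F_2,E$ form a ring on $a_1,x_1,a_2$, and another element of $R$ completes an obstruction. So $x_1\neq x_2$. An element of $E\setminus(F_1\cup F_2)$ would now be the third leaf of a fork with center $c$ and leaves $x_1,x_2$. Therefore
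\begin{equation}\label{eq:cross}
R\cap F_1\neq R\cap F_2\quad\text{and}\quad E\subseteq F_1\cup F_2 .
\end{equation}

Since $\Pi$ is coarse and $|\Pi|\ge3$, there is a third maximal cell in $E$. By \eqref{eq:cross} it meets both others, so it is a trace $F_3\cap E$, and \eqref{eq:cross} holds for all three pairs. In particular, $|R|\ge3$. For each $i$, choose an element of $E\setminus F_i$. It lies in the other two members, so $F_1,F_2,F_3$ form a ring. As there is no obstruction, $V=F_1\cup F_2\cup F_3$. These sets overlap, so $|R|=\rho(V)<3$, a contradiction.

\emph{Conclusion.} Since $\Pi$ is coarse, its parts are exactly the maximal cells in $E$. Hence no member of $\F$ meets two parts, and adjacent vertices of $E\cap D$ lie in the same part. By Lemma~\ref{lem:tips}, a vertex that is the only element of its part in $D$ is a tip. So $a$ and $b$ are the tips of one odd path $P$, and $\Gamma(D)$ has a second odd path $P'$.

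Every other part meets $P$ in an edge or not at all. Thus one color outnumbers the other by two in $E\cap P$, and two successive vertices of $E$ along $P$ have the same color. The subpath between them forms an odd ring with $E$. No vertex of $P'$ may complete an obstruction, so $P'\subseteq E$.

Being connected, $P'$ lies in one part, which has at most two elements in $D$. So $P'$ is a single vertex, and $\Sc=\{S,T\}$ by \eqref{eq:iso}. But $E\cap D$ contains both colors, so $E$ meets both $S$ and $T$. This contradicts the existence of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tiers}]
\emph{(ii) implies (i).} Let $W\subseteq Y$ be the set of locations of an obstruction. Take $r=|W|/2$, and let $\rho$ be $1/2$ on $W$ and $0$ elsewhere. A strategy with these marginals always selects exactly half of $W$.

The traces on $W$ of the obstruction's components are pairs, and no selection of half of $W$ splits all of them. Since the marginals are $1/2$, a pair is fully selected and fully omitted with equal probability. Hence $\sum_u(1-\pi_u(\sigma))\ge1/2$, where $u$ ranges over the obstruction. By \eqref{eq:tiers}, each term is $0$ for $u\notin B$ and at most $1/4$ for $u\in B$. So at least two of the components lie in $B$.

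\emph{(i) implies (ii).} We define a random walk $y$ in $\Omega_r$ that starts at $\rho$. Call $u\notin B$ \emph{tight} if $y(X_u)=1$. Let $V=\{x\mid0<y_x<1\}$, and let $\F$ consist of the nonempty traces on $V$ of the tight components. Then $\nu=y(V)$ is an integer, and $y(F)=1$ for all $F\in\F$. By (i), $\F\cup\{X_u\cap V\}$ has no obstruction, for any single $u\in\U$.

While $V\ne\emptyset$, take $d$ from Lemma~\ref{lem:dir}, extended by zeros. Follow $d$, and separately $-d$, until a new coordinate becomes integral or a new component becomes tight. Move to one of the two resulting points, with the probabilities that preserve the mean.

Integral coordinates stay fixed and tight components stay tight. Each step adds an equation that is not constant along $d$, and hence is independent of the earlier ones. So the walk stops within $|\X|$ steps at the indicator vector of a set of size $r$. The law $\sigma$ of this set has marginals $\rho$.

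For $u\notin B$, the quantity $y(X_u)$ never crosses $1$. Thus $p_u(y)$ is a martingale, and $\pi_u(\sigma)=p_u(\rho)$.

For $u\in B$, we maintain a coarse partition $\Pi_u$ of $X_u\cap V$. Start with singletons, and merge two parts as long as their union is a cell. After each step, delete the locations that left $V$ and merge again. Call $u$ \emph{safe} if $y_x=1$ for some $x\in X_u$, or if $X_u$ meets every set in the current family $\Sc$. The family of sets $\{x\mid y_x=1\}\cup S$, with $S\in\Sc$, only shrinks during the walk. So a safe component remains safe. Define
\[
\Phi_u=\begin{cases}0&\text{if $u$ is safe},\\ \prod_{K\in\Pi_u}(1-y(K))&\text{otherwise}.\end{cases}
\]

Suppose that $u$ is not safe, and consider
\[
\prod_{K\in\Pi_u}\big(1-y(K)-t\,d(K)\big)
\]
over the range of $t$ used in the step. All factors are nonnegative. By Lemma~\ref{lem:dir}, at most two of them vary, and if two do, their slopes have opposite signs. The product is therefore concave in $t$, and its expectation after the step is at most $\Phi_u$.

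The update cannot increase it. Either $u$ becomes safe, or only zero coordinates are deleted, and each merger replaces $(1-\alpha)(1-\beta)$ by $1-\alpha-\beta$. Hence $\Phi_u$ is a supermartingale. It starts at no more than $1-q_u(\rho)$ and ends as the indicator that $u$ is missed. This proves \eqref{eq:tiers}.

\emph{Computation.} Safety is tested by minimizing the sum over $X_u\cap V$ on the integral polytope $Q$. Each step multiplies a common denominator of $y$ by at most $|\X|$, so all states have polynomial size.

To obtain $\sigma$ explicitly, keep a list of states, each consisting of a vector $y^i$ and its partitions. In each round, replace every unfinished state by its two successors. The system
\[
\sum_i\lambda_iy^i=\rho,\qquad\sum_i\lambda_i\Phi_u^i\le1-q_u(\rho)\quad\forall u\in B
\]
remains solvable with $\lambda\ge0$, and it implies $\sum_i\lambda_i=1$. Take a basic solution and discard the states of weight zero. At most $|\supp(\rho)|+|B|$ states remain.

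After $|\X|$ rounds, all states are integral. For $u\notin B$, the function $p_u$ is affine on the convex hull of $\rho$ and all reachable states. So the final weights satisfy \eqref{eq:tiers}.
\end{proof}

\subsection{Networks with Long Odd Rings}

A family is \emph{connected on $Z$} if any two locations of $Z$ are joined by a sequence of members in which consecutive members intersect. An \emph{arc} of $\mathbb Z_n$ is a set of consecutive elements.

\begin{lemma}\label{lem:circ}
Let $\F$ be a family of pairwise incomparable subsets of $Z$, each of size at least two. Suppose that $\F$ is connected on $Z$, has no fork and no ring of length three, and satisfies $|\F|\ge|Z|=n\ge1$. Then $Z$ can be identified with $\mathbb Z_n$ so that $\F$ consists of all arcs of some size $k$, where $2\le k<n$.
\end{lemma}

\begin{proof}
Among three distinct members with a common location, one is contained in the union of the others, since there is no fork. If $F\subseteq G\cup H$ in such a triple, we say that $F$ is \emph{between} $G$ and $H$. In that case $G\cap H\subseteq F$. Indeed, $(F\cap G)\setminus H$ and $(F\cap H)\setminus G$ are nonempty, so an element of $(G\cap H)\setminus F$ would give a ring of length three.

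Also, two distinct members $G,H$ cannot have the same nonempty trace on a member $F$. Otherwise all three would be distinct, and elements of $G\setminus H$, $H\setminus G$, and $F\setminus G$ would be the leaves of a fork.

Call $x\in F$ an \emph{end} of $F$ if $F$ is not between two members that both contain $x$. Each location is an end of at most two members.

\emph{Each member has at least two ends.} This is clear if $F$ is never between two members. Otherwise, let $F$ be between $G$ and $G'$, with $|F\cap G|+|F\cap G'|$ as large as possible. Let $x\in G\cap G'$, and take any $y\in F\setminus G$ and $y'\in F\setminus G'$. Then $y\in G'$ and $y'\in G$.

Suppose that a member $H\neq F$ contains $y$ and $y'$. Then $x\in H$, or else $G,G',H$ would form a ring. In the triple $G,G',H$, the elements $y$ and $y'$ show that neither $G$ nor $G'$ is between the others. So $H\subseteq G\cup G'$.

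In the triple $F,G,H$, the element $y$ shows that $G$ is not between the others. If $H$ were, we would have $F\cap G\subsetneq F\cap H$, and the pair $H,G'$ would contradict our maximal choice. So $F$ is between $G$ and $H$, which gives $G\cap H\subseteq F$. Symmetrically, $G'\cap H\subseteq F$. Thus $H\subseteq F$, a contradiction.

Hence $F$ is the only member containing $y$ and $y'$. If $F$ were between two members containing $y$, one of them would contain $y'$. So $y$ is an end of $F$, and likewise $y'$. Thus all elements of the disjoint nonempty sets $F\setminus G$ and $F\setminus G'$ are ends of $F$.

\emph{Counting the ends.} Since $|\F|\ge n$, we conclude that $|\F|=n$, that each member has exactly two ends, and that each location is an end of exactly two members.

It follows that no other member contains both ends of $F$, and that for each end $y$ of $F$ some other member $F^y$ contains $F\setminus\{y\}$. If $F$ is between two members, this comes from the argument above. If not, then $|F|=2$, and it comes from incomparability and the fact that every location lies in at least two members. The member $F^y$ is unique, since its trace on $F$ is $F\setminus\{y\}$.

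\emph{The cyclic order.} Let $k$ be the largest size of a member, and let $|F|=k$. Then $F^y=(F\setminus\{y\})\cup\{z\}$ for some $z$. This $z$ is an end of $F^y$, as otherwise $F$ would contain both ends of $F^y$. Moreover, $(F^y)^z=F$. Joining $F$ to $F^y$ for each end $y$ thus gives a $2$-regular graph on the members of size $k$. Take one of its cycles.

Let $H$ be a member that meets some member of the cycle, and choose $F$ on the cycle to maximize $|F\cap H|$. If $H\ne F$, then $H$ omits an end $y$ of $F$, so $F\cap H\subseteq F^y\cap H$. By maximality, $F$ and $F^y$ have the same nonempty trace on $H$, which is impossible. So $H$ lies on the cycle. By connectivity, the cycle $F_1,\dots,F_n$ is all of $\F$.

The ends of $F_i$ are the element of $F_i\setminus F_{i-1}$ and the element of $F_i\setminus F_{i+1}$. Hence each location enters once and leaves once as we go around the cycle.

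Finally, let $x$ be an end of $F$. Of any two other members containing $x$, one is between $F$ and the other. So the traces on $F$ of the members containing $x$ are nested and distinct, and $x$ lies in at most $k$ members. There are $nk$ incidences in total, so each location lies in exactly $k$ consecutive members. If we give the label $i$ to the location that enters at $F_i$, then $F_i=\{i-k+1,\dots,i\}$. Incomparability gives $k<n$.
\end{proof}

\begin{lemma}\label{lem:equal}
Suppose that the network has no fork. Any distribution over subsets of $\X$ with expected size at most $r$ can be turned into a strategy with the same marginals and no smaller monitoring probabilities. For an explicit rational distribution, this takes polynomial time.
\end{lemma}

\begin{proof}
Let $S$ be a largest and $T$ a smallest set in the support. If $|S|\le|T|+1$, the bound on the expected size gives $|S|\le r$, and we are done.

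Otherwise, take an edge-minimal bipartite graph between $S\setminus T$ and $T\setminus S$ such that every $X_u$ meeting both sides contains an edge. By minimality, each edge is the only edge inside some $X_u$. Three edges at one vertex would therefore give a fork. So the graph consists of paths and even cycles, and some path $P$ has one more vertex in $S$ than in $T$.

Put $S'=S\triangle P$ and $T'=T\triangle P$. These sets have the same union and intersection as $S$ and $T$, and each edge still meets both. Thus each $X_u$ meets at least as many of $S',T'$ as of $S,T$. Transfer the smaller of the probabilities of $S$ and $T$ from $S$ to $S'$ and from $T$ to $T'$. This preserves the marginals and lowers no monitoring probability.

The transfer removes a set of extreme size from the support and adds none. So the range of sizes shrinks after at most as many transfers as there are sets in the support, and it can shrink at most $|\X|$ times. Each time it does, replace the weights by a basic solution, on the current support, of the original constraints on total probability, marginals, and monitoring probabilities. This keeps the support and the encoding length polynomial.
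\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rings}]
Consider the polytope of vectors $y\in[0,1]^\X$ with $y(X_u)\le1$ when $\rho(X_u)\le1$, and $y(X_u)\ge1$ otherwise. Every $p_u$ is affine on it. Write $\rho$ as a convex combination of its vertices. By Lemma~\ref{lem:equal}, it suffices to find for each vertex $y$:
\begin{enumerate}
\item[(a)] a random set with marginals $y$ that monitors each $u$ with probability at least $(1-\frac1{2g})p_u(y)$;
\item[(b)] a random set of size at most $\frac{g-1}{g-2}\,y(\X)$ that monitors each $u$ with probability at least $p_u(y)$.
\end{enumerate}

\emph{Structure of a vertex.} Let $V=\{x\mid0<y_x<1\}$, and let $\F$ consist of the nonempty traces on $V$ of the components with $y(X_u)=1$. The equations $y(F)=1$, $F\in\F$, determine $y$ on $V$. So each connected piece $Z$ of $(V,\F)$ has at least as many members as locations. The members are incomparable and have size at least two, since $0<y_x<1$ on $V$.

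By Lemma~\ref{lem:circ}, $Z=\mathbb Z_n$ and its members are the arcs of size $k$. Uniqueness of the solution gives $y\equiv1/k$ on $Z$. It also gives $k\nmid n$, since otherwise the indicator vector of the multiples of $k$ would be a second solution.

\emph{Size of a piece.} Let $\ell\ge3$ be the least odd integer with $\ell\ge n/(k-1)$. Then $n\ge(\ell-2)(k-1)+1$. We claim that $3n\ge\ell(k+1)$. This is clear if $\ell=3$, and also if $k=2$, where $\ell=n$. In the remaining cases,
\[
3n-\ell(k+1)\ge2(\ell-3)(k-2)-3>0 .
\]
The points $x_i=\lfloor in/\ell\rfloor$ therefore satisfy $1\le x_{i+1}-x_i\le k-1$ and $x_{i+2}-x_{i-1}\ge k+1$. So some arc of size $k$ contains $x_i$ and $x_{i+1}$ and lies strictly between $x_{i-1}$ and $x_{i+2}$. These arcs form a ring of length $\ell$. Hence $\ell\ge g$, and
\begin{equation}\label{eq:n}
n\ge(g-2)(k-1)+1\ge3k-2 .
\end{equation}
If $k=2$, we also have $n\ge g$.

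\emph{Other components.} Suppose that $E=X_u\cap V$ meets $Z$ and contains no arc of size $k$. We show that $E$ is an arc of $Z$.

For $x\in E\cap Z$, the arcs $[x-k+1,x]$ and $[x,x+k-1]$ share only $x$, and each has an element outside $E$. Since there is no fork, $E\subseteq[x-k+1,x+k-1]$.

If $E$ is not an arc, there are therefore $x$ and $j$ with $2\le j\le k-1$ such that $x,x+j\in E$ and $x+1\notin E$. By \eqref{eq:n}, the cyclic distance from $x+j$ to $x-k+1$ is at least $k$, so $x-k+1\notin E$. Then $[x-k+1,x]$, $[x-k+2,x+1]$, and $E$ form a fork with center $x$ and leaves $x-k+1$, $x+1$, and $x+j$. This is a contradiction.

\emph{Rounding.} We select all locations with $y_x=1$ and a random subset of each piece. By the last step, it suffices to check that an arc of size $j\le k$ is hit with probability at least $(1-\frac1{2g})j/k$ in case (a), and at least $j/k$ in case (b).

For $1\le m\le n$, let $S_m$ be a uniformly random rotation of $\{\lfloor in/m\rfloor\mid0\le i<m\}$. Its consecutive points are $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ apart. So it hits an arc of size $j$ with probability $\min\{1,jm/n\}$. Write $n=ck+t$ with $1\le t\le k-1$.

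For (b), use $S_{c+1}$. It hits each such arc with probability at least $j/k$. By \eqref{eq:n}, its size satisfies
\[
c+1\le\frac nk\Big(1+\frac{k-1}n\Big)\le\frac{g-1}{g-2}\,y(Z).
\]

For (a), use $S_{c+1}$ with probability $t/k$ and $S_c$ otherwise. The marginals are $1/k$, and the arc is hit with probability at least
\[
\frac jk\Big[\frac tk+\Big(1-\frac tk\Big)\Big(1-\frac tn\Big)\Big]=\frac jk\Big(1-\frac{t(k-t)}{kn}\Big).
\]
It remains to verify that $2g\,t(k-t)\le kn$. For $k=2$, this is $n\ge g$. For $k=3$, it follows from $3n\ge6g-9\ge4g$. For $k\ge4$, it follows from $t(k-t)\le k^2/4$ and from \eqref{eq:n}, which gives
\[
n-\frac{gk}2\ge\frac{(g-4)(k-2)}2-1\ge0 .
\]

The decomposition of $\rho$ into vertices can be computed by linear programming. The pieces need not be rounded independently. Driving them all by one uniform random number gives each vertex a distribution with $O(|\X|)$ sets. Hence the construction takes polynomial time.
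\end{proof}

\subsection{Bounds on the Value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(C,\rho)$ attain $\zc$. If $u\in U_x$ for some $x\in C$, then $w_u(1-q_u(\rho))\le\overline w_x(1-\rho_x)$. If $u\notin U_C$, we use $q_u(\rho)\ge0$. Hence $\zc\le L_\U(\rho)\le\zl$.

Theorem~\ref{thm:tiers} gives $\zl\le z^*$, and the union bound gives $z^*\le\zu$.

Let $\rho\in\Omega_r$ be optimal for \eqref{eq:L}. Then $\rho(X_u)\ge1-(1-\zu)/w_u$ for all $u$. Summing over a set packing $T$ gives
\[
r\ge|T|-(1-\zu)\sum_{u\in T}w_u^{-1}.
\]
Together with $\zu\le1$, this proves $\zu\le\zp$.

For the same $\rho$ and any $\epsilon\in[0,1]$, we have
\begin{equation}\label{eq:eps}
\varphi_u+(1-\epsilon)w_up_u(\rho)\ge\zu-\epsilon(\zu-\varphi_u).
\end{equation}
Since $q_u(\rho)\ge1-\mathrm e^{-\rho(X_u)}\ge(1-1/\mathrm e)p_u(\rho)$, part (a) follows from \eqref{eq:eps}. The first inequality of (b) follows from \eqref{eq:eps} and Theorem~\ref{thm:rings}(a). The second follows from Theorem~\ref{thm:rings}(b).

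To show sharpness, let all security levels be $0$. First take two disjoint cycles of length $g$, with vertices as locations and edges as components, and let $r=g$. The vector $\rho\equiv1/2$ gives $\zu=1$. Any $g$ sensors miss at least one of the $2g$ components, so $z^*\le1-1/(2g)$.

Next, let $k\ge2$ and $n=(g-2)k+1$. Take $N$ disjoint copies of $\mathbb Z_n$, with one component for each arc of size $k$. Of three such arcs through a common point, one lies in the union of the others, so there is no fork. A ring of length $\ell$ lies in one copy, and its arcs span all $\ell$ gaps between cyclically consecutive ring locations. Thus $n\le\ell(k-1)$, and every odd ring has length at least $g$.

Each copy needs $g-1$ sensors to be fully monitored. So $z^*<1$ for $r=N(g-1)-1$, whereas $\zu(Nn/k)=1$. The ratio of $Nn/k$ to $r$ tends to $(g-2)/(g-1)$ as $N,k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
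Consider a ring with at most one component in $B$. Its other components connect all its locations, so these lie on one line, on which every trace is an interval. The interval joining the first ring location on the line to its farther ring neighbor contains the nearer one. This is a contradiction.

Now consider a fork with two components outside $B$. Their leaves lie on the line of the center, on opposite sides of it. The third component contains the center and neither of these leaves, so its trace on the line is not an initial or final segment. It is therefore outside $B$, and is an interval strictly between the two leaves. Its own leaf then lies in one of the first two intervals, again a contradiction.
\end{proof}

\end{document}
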